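# Level FTRL-ORW: A Rate-Optimal Algorithm for Solving Imperfect Information Extensive-Form Games from Maximum Entropy Responses

Claude

*Autonomous unpublished manuscript*

## Abstract

*FTRL-ORW* (Meng et al. 2023) approaches a Nash equilibrium of a two-player zero-sum imperfect information extensive-form game by repeatedly computing maximum entropy responses. Its gap after $T$ iterations is $O(\sqrt{\log T}/T^{1/3})$, plus a response error that does not accumulate. Its regularizer weights each information set by a linear function of the opponent's strategy. We show that the rank $r$ of these linear functions determines the best worst-case rate obtainable from such responses. The rank never exceeds the number of information sets, and it can be constant when that number is arbitrarily large. We propose *Level FTRL-ORW*, which uses at most four responses per iteration. In games with a bounded number of stages, its gap is
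$$\tilde O\big(\min\{1/T,\ \sqrt r/T^{3/2}\}\big)+12E,$$
where $E$ bounds the error in the log-probabilities of the responses. The same bound holds in every game with perfect recall, with one more factor: the logarithm of the number of pure strategies. Finally, we prove that every deterministic algorithm has gap $\Omega(\min\{1/T,\sqrt r/T^{3/2}\})$ on some two-stage game.

## Introduction

Imperfect information extensive-form games (IIEFGs) describe sequential competition between players who hold private information. One way to approximate a Nash equilibrium (NE) is to reduce the game to a sequence of single-agent problems. The natural cost measure is then the number of such problems that must be solved.

Meng et al. (2023) give a reduction of this kind. They run *Follow-The-Regularized-Leader (FTRL)* with the *Opponent Related Dilated distance-generating function (ORD-DGF)*, so that each update is a maximum entropy response to a fixed opponent. They prove a gap of $O(\sqrt{\log T}/T^{1/3})$, with a constant that contains the square root of the number of information sets (infosets). Inexact responses add a term linear in the error.

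Faster rates are known. First-order methods achieve $O(\ln|\mathcal V|/T)$, where $\mathcal V$ is the set of reduced pure strategy profiles. For matrix games, Karmarkar, O'Carroll, and Sidford (2026) achieve $\tilde O(T^{-3/2})$. Their theorem can be applied to the normal form of an IIEFG, but its hidden logarithms then become powers of $\ln|\mathcal V|$, which can exceed the number of infosets. This leaves open how the best rate depends on the information structure.

We answer this question for games with a bounded number of stages. First, we identify the relevant parameter, the rank $r$ of the weights of ORD-DGF. Second, we give an algorithm with gap $\tilde O(\min\{1/T,\sqrt r/T^{3/2}\})$, whose response errors do not accumulate. The bound has no other dependence on the number of infosets or chance outcomes. For example, it is $\tilde O(T^{-3/2})$ in Bayesian games with any number of independent types. Third, we prove a matching lower bound. Thus $\tilde\Theta(\min\{1/\varepsilon,\ r^{1/3}\varepsilon^{-2/3}\})$ exact responses are necessary and sufficient to reach gap $\varepsilon$ deterministically.

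These results count responses, not running time. Like tabular FTRL-ORW, our algorithm uses the tree and the chance probabilities. Unlike FTRL-ORW, it is centralized and solves auxiliary convex problems. It sees the payoffs only through the responses.

## Related Work

**Response-Based Methods** NFSP (Heinrich and Silver 2016) and PSRO (Lanctot et al. 2017) compute best responses to mixtures of earlier strategies. FTRL-ORW uses maximum entropy responses instead. Liu, Farina, and Ozdaglar (2024) use a closely related *bidilated* regularizer for policy gradient.

**First-Order Methods** Dilated DGFs give $O(1/T)$ rates when combined with smoothing or mirror prox (Nemirovski 2004; Hoda et al. 2010). The dilated entropy yields the constant $\ln|\mathcal V|$, which is nearly optimal among regularizers of a single player's strategy space (Fan, Kroer, and Farina 2024). For box-simplex games, Sherman (2017) weights one player's regularizer by the other's strategy and restores joint convexity with a large entropy term; see also Jambulapati and Tian (2023). Our Lemma 2 applies his idea stage by stage.

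**Query Complexity of Matrix Games** Karmarkar, O'Carroll, and Sidford (2025, 2026) are the closest predecessors of our upper bound. We take from them the principle that each query either makes progress or improves a model of the payoffs, and the control of movement on several scales. Kornowski and Shamir (2024) prove a deterministic $\tilde\Omega(\varepsilon^{-2/3})$ lower bound, and Wu and Fang (2026) treat randomized algorithms. Our lower bound adapts Kornowski and Shamir's chain of vectors orthogonal to the queries. The new issue in an IIEFG is that the two players' deviations can concentrate on the same rare part of the tree.

We also use the level method (Lemaréchal, Nemirovskii, and Nesterov 1995; Ben-Tal and Nemirovski 2005), the characteristic function of a cone (Güler 1996), and AdaGrad (Duchi, Hazan, and Singer 2011). Fitting a second-order model by online learning appears in Jiang, Jin, and Mokhtari (2023).

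## Preliminaries

This section fixes notation, then defines responses and the rank.

### Extensive-Form Games

**Games** We consider finite two-player zero-sum games with perfect recall and positive chance probabilities. At a leaf $z$, the min player (player 0) pays $v(z)\in[-1,1]$ to the max player (player 1). Player $i$ has a nonempty collection $\mathcal I_i$ of infosets. Each infoset has at most $b\ge2$ actions, and each player moves at most $H$ times in a play. We set $\lambda=2+H\ln b$.

A game has *$k$ stages* if its infosets can be labeled with $1,\dots,k$ so that labels never decrease along a play and each label belongs to one player. For fixed $k$, the notation $\tilde O$ hides polynomials in $H$, $\ln b$ and $\ln T$.

**Sequence-Form Strategy** Let $\mathcal X$ and $\mathcal Y$ be the sequence-form strategy sets. Thus $x\in\mathcal X$ is nonnegative, $x_\emptyset=1$, and $\sum_a x_{Ia}=x_{\rho_I}$, where $\rho_I$ is the parent sequence of $I$. We write $\tilde x_{Ia}=x_{Ia}/x_{\rho_I}$. A strategy is *fully mixed* if all its entries are positive.

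For a node $h$ and any vector $x$ indexed by one player's sequences, $x[h]$ is the entry at that player's last sequence on the path to $h$. The product of the chance probabilities on this path is $c[h]$. Hence $\langle x,Ay\rangle=\sum_z c[z]v(z)x[z]y[z]$. In sums over leaves we often omit $[z]$.

**Saddle-Point Gap** Let $\mathcal W=\mathcal X\times\mathcal Y$. For $w=(x,y)$ and $w'=(x',y')$, define the antisymmetric bilinear form
$$G(w',w)=\langle x',Ay\rangle-\langle x,Ay'\rangle .$$
The gap of $w'$ is $\varepsilon(w')=\max_{w\in\mathcal W}G(w',w)$. We write $D_f$ for the Bregman divergence of $f$, and call $\sup f-\inf f$ its *range*.

### Maximum Entropy Responses

**ORD-DGF and Its Rank** For $I\in\mathcal I_0$, define a convex function $\phi_I$ and a nonnegative vector $\xi_I$ by
$$\phi_I(x)=\sum_a x_{Ia}\ln\tilde x_{Ia},\qquad \langle\xi_I,y\rangle=\sum_{h\in I}c[h]\,y[h]\quad\text{for all vectors }y .$$
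The Bregman divergence of $\phi_I$ is $s_I(x\|p)=x_{\rho_I}\mathrm{KL}(\tilde x_I\|\tilde p_I)$. ORD-DGF against $y\in\mathcal Y$ is
$$d^y(x)=\sum_{I\in\mathcal I_0}\langle\xi_I,y\rangle\phi_I(x)=\sum_z c[z]x[z]y[z]\ln x[z].\tag{1}$$
Both sides equal the expected sum of the log-probabilities of the min player's moves. The definitions for the max player are symmetric. The *rank* of the game is
$$r=r_0+r_1,\qquad r_i=\dim\operatorname{span}\{\xi_I:I\in\mathcal I_i\}.$$

The rank does not depend on the payoffs, and $r\le|\mathcal I_0|+|\mathcal I_1|$. If chance deals independent private types and all later moves are public, infosets with the same public history have proportional vectors $\xi_I$. Then $r$ is at most the number of public decision points. A simultaneous-move Bayesian game with independent types has $r=k=2$.

**Responses** The *response* to a fully mixed $y$ is $x^*=\arg\min_{x\in\mathcal X}\{\langle x,Ay\rangle+d^y(x)\}$. The response to a fully mixed $x$ is $y^*=\arg\max_{y\in\mathcal Y}\{\langle x,Ay\rangle-d^x(y)\}$. These are the problems solved in an iteration of FTRL-ORW, taken at temperature one. A positive vector $\hat x$ is an *$E$-accurate response* if $|\ln\hat x[z]-\ln x^*[z]|\le E$ at every leaf, and likewise for $\hat y$.

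## Level FTRL-ORW

We first show that responses reveal loss gradients. Next we build a DGF on pairs of strategies. We then describe the algorithm and state its rate. Proofs are in the Appendix.

### Gradients From Responses

It is known from inverse reinforcement learning that a maximum entropy policy determines the rewards up to shaping (Fu, Luo, and Levine 2018). We need the following form of this fact.

**Lemma 1** *Let $w'=(x',y')$ be fully mixed, and let $\hat x,\hat y$ be $E$-accurate responses to $y',x'$. Define the linear function*
$$\ell_{w'}(x,y)=\sum_z c[z]\big(x[z]y'[z]\ln\hat x[z]+x'[z]y[z]\ln\hat y[z]\big).$$
*Then $|\ell_{w'}(w_1-w_2)-G(w',w_1-w_2)|\le4E$ for all $w_1,w_2\in\mathcal W$.*

### A DGF for Both Players

Fix $T\ge2$. As in FTRL-ORW, we mix every strategy with a fixed one. Let $w^{\rm unif}$ be the profile that is uniform at every infoset, and put
$$\mathcal W_T=\mathcal X_T\times\mathcal Y_T=(1-T^{-2})\mathcal W+T^{-2}w^{\rm unif}.$$
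We measure the distance from a center $o=(p,q)$ to $w=(x,y)$ by the entrywise quantities
$$\chi=\frac{(x-p)^2}{x+p},\qquad \chi'=\frac{(y-q)^2}{y+q}.\tag{2}$$
Let
$$\Gamma=\min\{1+\ln|\mathcal V|,\ 3\lambda(5\lambda^2)^{k-1}\},$$
where the second term is omitted if the game has no division into stages.

The first part of our DGF controls the distribution of plays. When the second term attains the minimum, this part is the sum of the two ORD-DGFs, with larger weights on earlier stages.

**Lemma 2** *There is a smooth convex function $R$ on $\mathcal W_T$, independent of the payoffs and of range at most $\Gamma$, such that for all $w,o\in\mathcal W_T$,*
$$\sum_z c\,\big((y+q)\chi+(x+p)\chi'\big)\le6D_R(w\|o).$$

The second part keeps a deviation small even on rare parts of the tree that the opponent singles out. This is where the rank enters.

**Lemma 3** *There is a smooth convex function $B_0$ on $\mathcal X_T$, independent of the payoffs and of range at most $2r_0(\lambda+\ln T)$, with the following property. For all $x,p\in\mathcal X_T$ and every nonnegative vector $\mu$ indexed by the max player's sequences,*
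$$\sum_{I\in\mathcal I_0}s_I(x\|p)\langle\xi_I,\mu\rangle\le\lambda\,D_{B_0}(x\|p)\sum_{I\in\mathcal I_0}p_{\rho_I}\langle\xi_I,\mu\rangle .$$
*A function $B_1$ with the symmetric properties exists on $\mathcal Y_T$.*

Our DGF, which has range at most 2, is
$$\Phi(x,y)=\frac{R(x,y)}{\Gamma}+\frac{B_0(x)+B_1(y)}{2r(\lambda+\ln T)}.\tag{3}$$

### Outline of Level FTRL-ORW

The algorithm maintains the set $K$ of profiles that beat every trial profile so far by a prescribed level. When $K$ becomes empty, some average of the trial profiles is an approximate NE. Until then, the algorithm minimizes $\Phi$ over $K$. By Lagrange duality, this is an FTRL step in which the weights of all past loss gradients are refitted.

Trial profiles come from a surrogate game. For any center $o$, antisymmetry gives
$$G(w',w)=G(o,w-w')+G(w'-o,w-o).\tag{4}$$
Lemma 1 estimates the first term. For the second, we keep surrogate payoffs $\hat v(z)\in[-1,1]$. Let $G_{\hat v}$ be $G$ with $\hat v$ in place of $v$, and set
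$$\hat G(w',w)=\ell_o(w-w')+G_{\hat v}(w'-o,w-o).\tag{5}$$
The parameters are
$$\tau=\min\Big\{1,\frac{8\lambda(\lambda+\ln T)\,r}{T}\Big\},\qquad\delta=\frac{24\Gamma}{T},\qquad\epsilon=360H\delta\sqrt\tau\log_2T .$$

**Algorithm 1: Level FTRL-ORW**

*Input:* the tree, the chance probabilities, $T$ and $E$.

*Initialize* $K=\mathcal W_T$, $\ o=(p,q)\in\arg\min_K\Phi$, and $\hat v(z)=W(z)=0$ for all leaves. For $t=1,\dots,T$:

1. Obtain $\ell_o$ from two responses. Let $\mathcal B=\{w\in\mathcal W_T:D_\Phi(w\|o)\le4/T\}$.
2. Choose $w^t=(x^t,y^t)\in\mathcal B$ such that $\hat G(w^t,w)\le0$ for all $w\in\mathcal B$.
3. Obtain $\ell_{w^t}$ from two responses. Set $K\leftarrow\{w\in K:\ell_{w^t}(w-w^t)\ge\epsilon+8E\}$.
4. If $K=\emptyset$, return $\bar w=\sum_{s\le t}\alpha_sw^s$, where the probability vector $\alpha$ minimizes $\max_{w\in\mathcal W_T}\sum_s\alpha_s\ell_{w^s}(w-w^s)$.
5. Choose $w^+=(x^+,y^+)\in\arg\min_K\Phi$.
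6. *Center step.* If $w^+\notin\mathcal B$, set $o\leftarrow w^+$.
7. *Model step.* Otherwise, at every leaf put
$$f_t(z)=(x^t-p)[z]\,(y^+-q)[z]-(x^+-p)[z]\,(y^t-q)[z].$$
Add $f_t(z)^2$ to $W(z)$. If $W(z)>0$, add $f_t(z)/\sqrt{W(z)}$ to $\hat v(z)$ and clip the result to $[-1,1]$.

Step 2 is possible by the minimax theorem: $\mathcal B$ is convex and compact, $\hat G$ is affine in each argument, and $\hat G(w,w)=0$.

### Convergence of Level FTRL-ORW

**Proposition 1** *Consider any two-player zero-sum IIEFG with perfect recall. Let $T\ge2$, and let all responses be $E$-accurate. Then Algorithm 1 returns within $T$ iterations, and*
$$\varepsilon(\bar w)\le9000\,H\,\Gamma\log_2T\cdot\min\Big\{\frac1T,\ \frac{\sqrt{8\lambda(\lambda+\ln T)\,r}}{T^{3/2}}\Big\}+12E.$$
*For a fixed number of stages, this is $\tilde O(\min\{1/T,\sqrt r/T^{3/2}\})+12E$.*

The errors may be adversarial. Meng et al. measure them by the $\ell_1$ distance $E_1$ to the exact response. The Appendix shows that such a response can be made $e^{H\lambda}E_1$-accurate. So in their error model the gap is $\tilde O(T^{-3/2})+O(E_1)$ with game-dependent constants, although our coefficient of $E_1$ can be much larger than theirs.

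The function $B_0$ is defined by an $r_0$-dimensional integral. The Appendix also gives a closed-form choice, for which Proposition 1 holds with $|\mathcal I_0|+|\mathcal I_1|$ in place of $r$.

## Optimality of the Rate

We now show that both branches of the minimum are necessary. We allow an algorithm to know the tree and the chance probabilities, and to query $Ay$ or $A^\top x$ at arbitrary vectors. One such query determines an exact response at any temperature.

**Proposition 2** *For all integers $r,T\ge2$, there is a two-stage game tree with at most $r$ infosets, $H=1$ and $b\le80T^{3/2}$ that has the following property. For every deterministic algorithm making at most $T$ queries, there are payoffs in $[-1,1]$ for which its output satisfies*
$$\varepsilon(\bar w)\ge\frac1{5000}\min\Big\{\frac1T,\ \frac{\sqrt r}{T^{3/2}}\Big\}.$$

This tree has rank at most $r$. Hence, for each fixed $k\ge2$, Proposition 1 is optimal up to the factors hidden in $\tilde O$. This holds whether games are classified by rank or by number of infosets.

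## Conclusions

We have raised the convergence exponent obtainable from maximum entropy responses from $1/3$ to $3/2$, while keeping the response error additive. With a bounded number of stages, the optimal deterministic rate is $\tilde\Theta(\min\{1/T,\sqrt r/T^{3/2}\})$. We have not determined the optimal dependence on the number of stages, or the rate for randomized algorithms. We also leave open whether a model-free method with cheap iterations can attain this rate.

## Appendix

### Proof of Lemma 1

The exact response $x^*$ is fully mixed. Otherwise $x^*[z]=0$ at some leaf. By (1), a step of length $t$ toward the uniform strategy would then change the objective by $Ct\ln t+O(t)$ with $C>0$, which is negative for small $t$.

The derivative of the objective at $x^*$ therefore vanishes along $x_1-x_2$. Since $\sum_zc\,y'(x_1-x_2)=0$, this says
$$\sum_zc\,y'(x_1-x_2)\ln x^*=-\langle x_1-x_2,Ay'\rangle .$$
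In the same way, $\sum_zc\,x'(y_1-y_2)\ln y^*=\langle x',A(y_1-y_2)\rangle$. Adding the two identities proves the lemma for $E=0$. The left sides consist of four expectations over leaves, and each changes by at most $E$ when the responses are $E$-accurate. ∎

**Errors in $\ell_1$** Optimizing at one infoset with the others fixed gives $\tilde x^*_{Ia}\propto e^{-Q_{Ia}}$. Here $Q_{Ia}$ is the conditional expectation of $v$ plus the log-probabilities of the player's later moves, so $Q_{Ia}\in[-1-(H-1)\ln b,\,1]$. Hence $\tilde x^*_{Ia}\ge e^{-\lambda}$ and $x^*[z]\ge e^{-H\lambda}$. Given $\|\hat x-x^*\|_1\le E_1$, replace each entry of $\hat x$ by its maximum with $e^{-H\lambda}$. The result is $e^{H\lambda}E_1$-accurate.

### Proof of Lemma 2

Fix a fully mixed $(x,y)$ and a direction $(u,u')$ that is a difference of two profiles. Primes on functions denote derivatives in this direction. We construct $R$ so that
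$$R''\ge\sum_zc\,\Big(\frac{y\,u^2}{x}+\frac{x\,u'^2}{y}\Big).\tag{6}$$

Sample a play from $(x,y)$, and put $U(h)=u[h]/x[h]$ and $V(h)=u'[h]/y[h]$. Because $u_\emptyset=0$ and $\sum_au_{Ia}=u_{\rho_I}$, the process $U$ is a martingale along the play. It starts at zero and changes only at moves of the min player. The symmetric statements hold for $V$. The right side of (6) is $\mathbb E[U(z)^2+V(z)^2]$.

Differentiation gives
$$\phi_I'=\sum_au_{Ia}\ln\tilde x_{Ia},\qquad\phi_I''=\sum_a\frac{u_{Ia}^2}{x_{Ia}}-\frac{u_{\rho_I}^2}{x_{\rho_I}}\ge0 .$$
Thus $\langle\xi_I,y\rangle\phi_I''$ is the expected increase of $U^2$ caused by moves at $I$.

*General games.* If $\Gamma=1+\ln|\mathcal V|$, let $R$ be the sum of $\phi_I$ over the infosets of both players. The weight $\langle\xi_I,y\rangle$ is the probability of visiting $I$ when the min player plays toward it, so it is at most 1. This gives (6). Moreover, $-R$ is the entropy of the reduced pure profile sampled from the behavioral strategies, so it lies in $[0,\ln|\mathcal V|]$.

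*Games with $k$ stages.* Let $h_j$ be the first node of the play that is a leaf or a decision node with label greater than $j$. Put $U_j=U(h_j)$, $V_j=V(h_j)$ and $S_j=\mathbb E[U_j^2+V_j^2]$. Then $S_0=0$, and $S_k$ is the right side of (6).

Suppose stage $j$ belongs to the min player; the other case is symmetric. Let $R_j=\sum_I\langle\xi_I,y\rangle\phi_I(x)$, summed over the infosets of stage $j$. Then $R_j\in[-\lambda,0]$. Let $L_j\ge0$ be the sum of $-\ln\tilde x_{Ia}$ over the moves of the play in this stage. During the stage, $V$ equals $V_{j-1}$. Also $U(ha)=\mathbb E[U_j\mid ha]$ for each move $(h,a)$ of the stage. Therefore
$$R_j''=\sum_I\langle\xi_I,y\rangle\phi_I''+2\sum_I\langle\xi_I,u'\rangle\phi_I'=S_j-S_{j-1}-2\,\mathbb E[V_{j-1}L_jU_j].$$

Given $h_{j-1}$, the product of $1/(|A(I)|\tilde x_{Ia})$ over the moves of the stage has mean one, where $|A(I)|$ is the number of actions at $I$. Hence $\mathbb E[e^{L_j}\mid h_{j-1}]\le b^H$. Markov's inequality gives $\Pr(L_j>H\ln b+t\mid h_{j-1})\le e^{-t}$, so
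$$\mathbb E[L_j^2\mid h_{j-1}]\le(H\ln b+\sqrt2)^2\le\lambda^2 .$$
By Cauchy–Schwarz,
$$2\,|\mathbb E[V_{j-1}L_jU_j]|\le2\lambda\sqrt{S_{j-1}S_j}\le\tfrac12S_j+2\lambda^2S_{j-1}.$$
Since $\lambda\ge2$, we get $R_j''\ge\frac12(S_j-5\lambda^2S_{j-1})$. Define
$$R=2\sum_{j=1}^k(5\lambda^2)^{k-j}R_j .$$
The inequalities telescope to $R''\ge S_k$, and the range of $R$ is at most $3\lambda(5\lambda^2)^{k-1}$.

*Integration.* Inequality (6) shows that $R$ is convex. Let $(x_t,y_t)=(1-t)o+tw$ and take the direction $w-o$. Then $D_R(w\|o)=\int_0^1(1-t)R''(x_t,y_t)\,dt$. Entrywise, $(x-p)^2/x_t\ge\chi$ and $\int_0^1(1-t)y_t\,dt=q/3+y/6\ge(y+q)/6$. The second term of (6) is handled in the same way. ∎

### Proof of Lemma 3

Let $\mathcal L=\operatorname{span}\{\xi_I:I\in\mathcal I_0\}$ and
$$\mathcal C=\{\theta\in\mathcal L:\langle\xi_I,\theta\rangle\ge0\text{ for all }I\in\mathcal I_0\}.$$
The orthogonal projection of the all-ones vector onto $\mathcal L$ satisfies all these inequalities strictly. So $\mathcal C$ has nonempty interior in $\mathcal L$. For a positive vector $g=(g_I)$, define
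$$F(g)=\ln\int_{\mathcal C}\exp\Big(-\sum_Ig_I\langle\xi_I,\theta\rangle\Big)d\theta .$$
The linear form in the exponent is positive on $\mathcal C\setminus\{0\}$, because the $\xi_I$ span $\mathcal L$. Hence $F$ is finite and smooth. It is convex by Hölder's inequality and nonincreasing in each coordinate. A change of variables gives $F(tg)=F(g)-r_0\ln t$.

Let $\mu\ge0$ and $m=\sum_Ig_I\langle\xi_I,\mu\rangle$. We claim that
$$\langle\xi_I,\mu\rangle\le-m\,\partial_IF(g)\quad\text{for every }I.\tag{7}$$
This is trivial if $\langle\xi_I,\mu\rangle=0$, so assume otherwise; then $m>0$. Draw $\theta\in\mathcal C$ with density proportional to the integrand, so that $-\partial_IF(g)=\mathbb E\langle\xi_I,\theta\rangle$. Let $\theta_0\in\mathcal C$ be the projection of $\mu$ onto $\mathcal L$. By translation, $\Pr(\theta\in t\theta_0+\mathcal C)=e^{-tm}$ for $t\ge0$. On this event, $\langle\xi_I,\theta\rangle\ge t\langle\xi_I,\mu\rangle$. Integrating over $t$ proves (7).

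Now set $g_I(x)=x_{\rho_I}-\phi_I(x)\in[x_{\rho_I},\lambda x_{\rho_I}]$ and $B_0(x)=F(g(x))$. The chain rule gives
$$D_{B_0}(x\|p)=D_F(g(x)\|g(p))-\sum_I\partial_IF(g(p))\,s_I(x\|p)\ \ge\ -\sum_I\partial_IF(g(p))\,s_I(x\|p)\ \ge\ 0 .$$
So $B_0$ is convex. Multiply (7) at $g=g(p)$ by $s_I(x\|p)$ and sum over $I$. Since $m\le\lambda\sum_Ip_{\rho_I}\langle\xi_I,\mu\rangle$, the stated inequality follows.

On $\mathcal X_T$, every $g_I$ lies in $[T^{-2}b^{-H},\lambda]$. By monotonicity and the scaling identity, the range of $B_0$ is at most $r_0\ln(\lambda b^HT^2)\le2r_0(\lambda+\ln T)$. ∎

The closed-form choice is $F(g)=-\sum_I\ln g_I$. It satisfies (7) and the other properties used above, with $|\mathcal I_0|$ in place of $r_0$.

### Two Further Lemmas

The first lemma bounds the products that appear in a model step.

**Lemma 4** *Let $\mathcal B$ be the region of Step 1, with center $(p,q)$. Let $x$ be the first component of a point of $\mathcal B$, and let $y$ be the second component of a possibly different point of $\mathcal B$. Define $\chi,\chi'$ by (2). Then there is $\psi\ge0$ such that at every leaf*
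$$|(x-p)(y-q)|\le4\sqrt{pq\,\chi\chi'}+\psi,$$
*and*
$$\sum_zc\,\chi\chi'\le16H\tau\delta,\qquad\sum_zc\,\psi\le32H\delta\sqrt\tau .$$

*Proof.* Each summand of (3) is convex, so its divergence is at most $4/T$ on $\mathcal B$. Applying Lemma 2 to each of the two points gives
$$\sum_zc\,q\chi\le\delta,\qquad\sum_zc\,p\chi'\le\delta.\tag{8}$$
Also $\lambda D_{B_0}(x\|p)\le8\lambda(\lambda+\ln T)r/T$, and the same bound holds for $B_1$.

For $I\in\mathcal I_0$, let $e_I=\sum_a\chi_{Ia}-\chi_{\rho_I}$. For $I\in\mathcal I_1$, define $e_I$ from $\chi'$ in the same way. With $\alpha=x_{\rho_I}$ and $\beta=p_{\rho_I}$, expanding the square shows that
$$e_I=\sum_a(x_{Ia}+p_{Ia})\Big(\frac{x_{Ia}-p_{Ia}}{x_{Ia}+p_{Ia}}-\frac{\alpha-\beta}{\alpha+\beta}\Big)^2=\frac{4\alpha^2\beta^2}{(\alpha+\beta)^2}\sum_a\frac{(\tilde x_{Ia}-\tilde p_{Ia})^2}{\alpha\tilde x_{Ia}+\beta\tilde p_{Ia}} .$$
This is at most $4\min\{\alpha,\beta\}\sum_a(\tilde x_{Ia}-\tilde p_{Ia})^2/(\tilde x_{Ia}+\tilde p_{Ia})$. The last sum is at most 2. It is also at most $2\sum_a(\sqrt{\tilde x_{Ia}}-\sqrt{\tilde p_{Ia}})^2\le2\,\mathrm{KL}(\tilde x_I\|\tilde p_I)$. Hence
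$$0\le e_I\le8\min\{p_{\rho_I},\ s_I(x\|p)\}.\tag{9}$$

The quantity $c[h]\chi[h]\chi'[h]$ vanishes at the root. Replacing a node by its children leaves the total unchanged at a chance node. At a node $h\in I\in\mathcal I_0$, it adds $c[h]\chi'[h]e_I$, and symmetrically for the max player. Summing over the tree gives
$$\sum_zc\,\chi\chi'=\sum_{I\in\mathcal I_0}e_I\langle\xi_I,\chi'\rangle+\sum_{I\in\mathcal I_1}e_I\langle\xi_I,\chi\rangle .$$
By (9) and Lemma 3 with $\mu=\chi'$, the first sum on the right is at most
$$8\tau\sum_{I\in\mathcal I_0}p_{\rho_I}\langle\xi_I,\chi'\rangle=8\tau\sum_{I\in\mathcal I_0}\sum_{h\in I}c[h]p[h]\chi'[h].$$
Since all $e_I$ are nonnegative, $c[h]p[h]\chi'[h]$ is at most the sum of the same quantity over the leaves below $h$. Each leaf lies below at most $H$ nodes of the min player. By (8), the first sum is therefore at most $8H\tau\delta$. The second sum is symmetric, so $\sum_zc\,\chi\chi'\le16H\tau\delta$.

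Finally, $x+p-\chi=4xp/(x+p)\le4p$. Thus $|x-p|=\sqrt{\chi(x+p)}\le2\sqrt{p\chi}+\chi$, and similarly for $|y-q|$. The pointwise inequality therefore holds with
$$\psi=2\sqrt{p\chi'}\sqrt{\chi\chi'}+2\sqrt{q\chi}\sqrt{\chi\chi'}+\chi\chi' .$$
Cauchy–Schwarz and (8) give $\sum_zc\,\psi\le16\delta\sqrt{H\tau}+16H\tau\delta\le32H\delta\sqrt\tau$. ∎

The second lemma shows that one measure of small mass dominates the play distributions of all centers. Its proof is the classical Rademacher–Menshov chaining argument.

**Lemma 5** *Let $o_j=(p_j,q_j)$, $0\le j\le J$, be the successive centers, and let $P(z)=\max_jp_j[z]q_j[z]$. Then $J<T/2$ and*
$$\Big(\sum_zc[z]P(z)\Big)^{1/2}\le6\sqrt\Gamma\log_2T .$$

*Proof.* Each center minimizes $\Phi$ over a convex set that contains all later centers. First-order optimality gives
$$D_\Phi(o_j\|o_i)\le\Phi(o_j)-\Phi(o_i)\qquad(i<j).$$
So each center step raises $\Phi$ by more than $4/T$. The range of $\Phi$ is at most 2, so $J<T/2$.

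Define unit vectors $\omega_j=(\sqrt{c[z]p_j[z]q_j[z]})_z$. In the notation of (2), $(\sqrt x-\sqrt p)^2\le\chi$ and $(\sqrt y-\sqrt q)^2\le\chi'$. Hence $(\sqrt{xy}-\sqrt{pq})^2\le2y\chi+2p\chi'$, and Lemma 2 yields
$$\|\omega_j-\omega_i\|_2^2\le12D_R(o_j\|o_i)\le12\Gamma\big(\Phi(o_j)-\Phi(o_i)\big).\tag{10}$$

The binary expansion of $j$ writes $\omega_j-\omega_0$ as a sum of increments $\omega_{(i+1)2^l}-\omega_{i2^l}$, at most one for each scale $l\ge0$ with $2^l\le J$. There are at most $\log_2T$ such scales. Therefore
$$\max_j\omega_j(z)\le\omega_0(z)+\sum_l\Big(\sum_{i:\,(i+1)2^l\le J}\big(\omega_{(i+1)2^l}(z)-\omega_{i2^l}(z)\big)^2\Big)^{1/2}.$$
Take Euclidean norms over $z$. For each $l$, the bounds (10) telescope to at most $24\Gamma$. The norm of the left side is thus at most $1+\sqrt{24\Gamma}\log_2T\le6\sqrt\Gamma\log_2T$. ∎

### Proof of Proposition 1

Since $G(w^s,w^s)=0$, Lemma 1 gives
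$$|\ell_{w^s}(w-w^s)-G(w^s,w)|\le4E\qquad(w\in\mathcal W).\tag{11}$$

*The output is accurate.* If $K=\emptyset$, then $\max_{w\in\mathcal W_T}\min_s\ell_{w^s}(w-w^s)<\epsilon+8E$. By the minimax theorem and (11), $G(\bar w,w)\le\epsilon+12E$ for all $w\in\mathcal W_T$. As $|G|\le2$ on $\mathcal W\times\mathcal W$, passing from $\mathcal W_T$ to $\mathcal W$ adds at most $4/T^2$. We have $\epsilon=8640H\Gamma\sqrt\tau\log_2T/T$ and $\tau\ge1/T$. The stated bound follows.

*The algorithm returns.* Suppose it has not returned after $T$ iterations. By Lemma 5, it has made $n>T/2$ model steps. Renumber these steps as $t=1,\dots,n$, and let $\hat v_t$ be the surrogate payoffs before step $t$.

In a model step, $w^+\in K\cap\mathcal B$. Step 3 and (11) give $G(w^t,w^+)\ge\epsilon+4E$, while Step 2 gives $\hat G(w^t,w^+)\le0$. Subtract (5) from (4) and apply Lemma 1 at the center. This yields
$$\sum_zc[z]\,\big(v(z)-\hat v_t(z)\big)f_t(z)\ge\epsilon.\tag{12}$$

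Fix a leaf, and let $W_t=\sum_{s\le t}f_s^2$. Clipping does not increase the distance to $v\in[-1,1]$. So whenever $W_t>0$,
$$(v-\hat v_t)f_t\le\frac{\sqrt{W_t}}2\big((v-\hat v_t)^2-(v-\hat v_{t+1})^2\big)+\frac{f_t^2}{2\sqrt{W_t}} .$$
Since $(v-\hat v_t)^2\le4$, summation by parts bounds the total of the first terms by $2\sqrt{W_n}$. The second terms total at most $\sqrt{W_n}$. With (12), we obtain
$$n\epsilon\le3\sum_zc[z]\Big(\sum_{t=1}^nf_t(z)^2\Big)^{1/2}.\tag{13}$$

Each $f_t$ is a difference of two products of the kind treated in Lemma 4. Consider either of the two resulting sequences of products, with associated quantities $\chi_t,\chi'_t,\psi_t$. At each leaf, its Euclidean norm over $t$ is at most
$$4\Big(P\sum_t\chi_t\chi_t'\Big)^{1/2}+\sum_t\psi_t .$$
Sum over leaves with weights $c[z]$. By Cauchy–Schwarz and Lemmas 4 and 5, the result is at most
$$24\sqrt\Gamma\log_2T\cdot\sqrt{16nH\tau\delta}+32nH\delta\sqrt\tau .$$
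Insert this bound for both sequences into (13) and divide by $n$:
$$\epsilon\le576\log_2T\sqrt{H\tau\delta\,\Gamma/n}+192H\delta\sqrt\tau .$$
Now $\Gamma/n<2\Gamma/T=\delta/12$ and $576/\sqrt{12}<167$. The right side is therefore less than $359H\delta\sqrt\tau\log_2T<\epsilon$, a contradiction. ∎

### Proof of Proposition 2

Set
$$L=\lfloor\min\{r,T\}/2\rfloor,\qquad m=\lceil\sqrt{2T/L}\,\rceil,\qquad N=Lm^2,\qquad n=8N,\qquad\beta=\frac1{8m^{3/2}} .$$
Then $N\ge T+2$. Since $2T/L\ge4$, we have $m\le\frac32\sqrt{2T/L}$. Hence $Lm^3\le10T^{3/2}/\sqrt L$.

*The tree.* Chance draws $(i,j)$ uniformly from the $3L-2$ pairs in $\{1,\dots,L\}^2$ with $|i-j|\le1$. The min player sees the type $i$, and the max player sees the type $j$. Each chooses one of $b=mn\le80T^{3/2}$ actions without further information. There are $2L\le r$ infosets.

A strategy is a vector in $\mathbb R^{Lb}$ with one probability distribution per type. Every block tridiagonal matrix with entries of absolute value at most $1/(3L)$ is the matrix $A$ of some payoffs in $[-1,1]$.

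Our matrix will be antisymmetric, so every query amounts to a product $Aw$. Append the two output strategies to the list of queries, and pad the list to $w_1,\dots,w_N$.

*A schedule.* Split the actions of each type into $m$ groups of size $n$. For each type, take an Eulerian circuit of the complete directed graph with loops on its groups, and list the tails of its $m^2$ edges in order. Concatenate these lists over the types $1,\dots,L$ to get groups $g_1,\dots,g_N$. Each group occurs $m$ times, and no ordered pair $(g_{t-1},g_t)$ occurs twice.

*The vectors.* Let $u_0$ equal $\beta$ on the actions of type 1 and zero elsewhere, and let $\zeta=0$. When $w_t$ arrives, call an action of $g_t$ *free* if $|\zeta|\le1/2$ there. Consider the vectors with entries in $[-1,1]$ that are supported on the free actions and are orthogonal to
$$w_1,\dots,w_t,\qquad\mathbf 1,\qquad u_1,\dots,u_{t-1}.$$
They form a nonempty polytope. Let $u_t$ be a vertex, put $\alpha_t=\beta mn/\|u_t\|_2^2$, and add $\alpha_tu_t$ to $\zeta$.

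We show by induction that $\|u_t\|_2^2\ge n/2$, which gives $\alpha_t\le1/(4\sqrt m)$. At most $m-1$ of $u_1,\dots,u_{t-1}$ are supported on $g_t$, and they are mutually orthogonal. So the sum of $\zeta^2$ over $g_t$ is at most $m\cdot n/(16m)=n/16$, and at least $3n/4$ actions are free. At most $N+m\le n/4$ of the orthogonality constraints are nontrivial. A vertex therefore has at most $n/4$ free coordinates outside $\{-1,1\}$. This completes the induction.

Only free coordinates of $\zeta$ change, and by at most $1/4$. So $|\zeta|\le3/4$ throughout. Each $u_t$ with $t\ge1$ sums to zero within its type. Hence, for the final $\zeta$, the vector $\pi=(\mathbf 1+\zeta)/(mn)$ is a strategy. Orthogonality and the definition of $u_0$ give
$$\langle\pi,u_t\rangle=\beta\qquad(0\le t\le N).\tag{14}$$

*The payoffs.* Define
$$C=\sum_{t=1}^N\big(u_tu_{t-1}^\top-u_{t-1}u_t^\top\big),\qquad A=-\frac{C}{9L}.$$
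Consecutive vectors are supported on equal or adjacent types, so $C$ is block tridiagonal. No ordered pair of groups repeats, so the terms with $t\ge2$ contribute at most 2 in absolute value to any entry. The first term contributes at most $2\beta\le1$. Thus $A$ is a valid payoff matrix.

For $s>t$, both $u_s$ and $u_{s-1}$ are orthogonal to $w_t$. So $Aw_t$ is determined by $u_0,\dots,u_t$, and it can be returned before $w_{t+1}$ arrives. Since the algorithm is deterministic, it makes the same queries and returns the same output on the fixed matrix $A$.

*The gap.* By (14), $\pi^\top C$ telescopes to $\beta(u_0-u_N)^\top$. Every queried strategy $w$ has $\langle u_0,w\rangle=\beta$ and $\langle u_N,w\rangle=0$. Hence $\langle\pi,Aw\rangle=-\beta^2/(9L)$. Applying this to both output strategies and using antisymmetry,
$$\varepsilon(\bar x,\bar y)\ge\langle\bar x,A\pi\rangle-\langle\pi,A\bar y\rangle=\frac{2\beta^2}{9L}=\frac1{288Lm^3}\ge\frac{\sqrt L}{2880\,T^{3/2}} .$$
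Since $L\ge\min\{r,T\}/3$ and $2880\sqrt3<5000$, the proposition follows. ∎
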